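# Mean Hitting Time as the Clock of a Distributed Algorithm Solving Randomly Assigned Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Mou, Liu and Morse solves $Ax=b$ over a network in which each agent knows only some rows. We consider square nonsingular systems whose row blocks are assigned at random to the agents of a fixed network. We prove a non-asymptotic bound on the distance between $t$ steps of the algorithm and a centralized gradient flow run for time $t/\tau$, where $\tau$ is the mean hitting time of the network. The bound holds for reversible weights and, in weaker form, for directed networks, provided that self-weights are not too small. It is informative when the slow modes of $A$ are spread over many agents and the largest commute time is not too far above $\tau$. For Gaussian systems with one row per agent and equal-neighbor weights, we deduce the asymptotically exact convergence time and its limit law on every sequence of connected undirected graphs with $n$ vertices and $o(n^2)$ edges. In an explicit intermediate range of times, the relative error from the least-norm initialization is asymptotic to $(\tau/2\pi t)^{1/4}$.

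## I. Introduction

The influence of a network on a process is best understood when it can be reduced to one number. Algebraic connectivity plays this role for consensus [1], and average effective resistance does so for several problems on random walks and circuits [2]. We look for the corresponding number for the distributed solution of linear equations.

In the algorithm of Mou, Liu and Morse [3], each agent averages the estimates of its neighbors and projects the result onto its own equations. Cao, Gibson, Mou and Liu [4] asked how the topology affects its speed. They expanded the error over walks and simulated ensembles of equations. They concluded that small diameter, homogeneous degrees and high mean degree tend to help.

The available estimates do not turn these tendencies into a formula. The worst-case gap guaranteed in [3] for $m$ agents carries a factor $m^{-(m-1)^2}$; see [5] for further convergence results. Shi, Anderson and Helmke [6] note, for related flows, that the rate depends jointly on the graph and the equations. Yi *et al.* [7] bound the rate on random networks by spectral radii of matrices that involve both. When a central server does the averaging, the rate is governed by the spectrum of the average projection [8], [9], but the topology is then absent.

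We show that random assignment separates the graph from the equations. Up to an explicit error, the algorithm follows one centralized dynamics, and the network only changes the unit of time. That unit is the mean hitting time between two uniformly chosen agents. For Gaussian systems, this determines the convergence time on all connected undirected graphs that are not dense. On graphs of bounded mean degree, it also determines the error curve measured in [4] over a long range of times. To our knowledge, these are the first asymptotically exact average-case results for the algorithm on general networks.

The proof adapts classical tools: a corrector like those used for perforated domains [10], moments of permutation statistics [11], and the telescoping identity of the Trotter–Kato theorem [12, Ch. IX]. It does not use the bound of [4].

Throughout, $\|\cdot\|$ is a Hilbert space or operator norm, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\rho$ is the spectral radius. The letter $C$ denotes absolute constants. We write $a\ll b$ for $a/b\to0$, and $O_P$, $o_P$ for estimates in probability. Section II describes the algorithm and Section III states the results. Sections IV and V contain the proofs, and Section VI concludes.

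## II. The Distributed Algorithm and Its Error

Let $A=\mathrm{col}\{A_1,\dots,A_m\}\in\mathbb R^{n\times n}$ be nonsingular, with $m\ge2$, and let $x^*$ solve $Ax=b$. Each of $m$ agents holds one block $(A_i,b_i)$. Multiplying a block by $(A_iA_i^T)^{-1/2}$ does not change the algorithm, so **we always normalize $A$ so that $A_iA_i^T=I$**. Then $P_i=I-A_i^TA_i$ projects onto $\ker A_i$. Put $B=AA^T$, and let $\sigma$ be the least singular value of $A$.

We number the agents by the blocks they hold. Starting from $A_ix_i(0)=b_i$, they iterate
$$x_i(t+1)=x_i(t)-P_i\Big(x_i(t)-\sum_jw_{ij}x_j(t)\Big).$$

**Assumption 1.** The matrix $W=(w_{ij})$ is constant in time, row-stochastic and irreducible, and $\alpha:=\min_iw_{ii}\ge1/m$.

**Assumption 2.** The blocks are assigned to the vertices of the network by a uniformly random bijection.

Let $p$ be the stationary distribution of $W$. The network is *reversible* if $p_iw_{ij}=p_jw_{ji}$. The setting of [4] is an *equal-neighbor network*. This is a connected simple undirected graph with a loop added at each vertex, in which $w_{ij}=1/d_i$ for every neighbor $j$ of $i$, and $d_i$ counts the loop once. Such a network is reversible and satisfies Assumption 1.

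Give $(\mathbb R^n)^m$ the inner product $\langle y,z\rangle=\sum_ip_iy_i^Tz_i$. All adjoints and norms on this space refer to it. Write $W$ also for $W\otimes I$, and let $P=\mathrm{diag}\{P_i\}$. The errors $y_i(t)=x_i(t)-x^*$ satisfy
$$y(t)=M^ty(0),\qquad M=PWP,\qquad\|M\|\le1 .$$
The *convergence time* is $t_c=-1/\log\rho(M)$.

The map $Jx=(x,\dots,x)$ is an isometry, with $J^*y=\sum_ip_iy_i$. We put $Q=I-JJ^*$.

## III. Impacts of the Topology on the Algorithm

### A. Theoretical Analysis

**Definition 1 (Mean Hitting Time).** Let $H_{ij}$ be the expected time for the Markov chain $W$ to reach $j$ from $i$, with $H_{ii}=0$. Set
$$\tau=\frac1{m(m-1)}\sum_{i\ne j}H_{ij}.$$

**Definition 2 (Largest Commute Time).** Let
$$\mathcal E(f)=\langle f,(I-W)f\rangle=\tfrac12\sum_{i,j}p_iw_{ij}\|f_i-f_j\|^2 .$$
Let $h$ be the least constant such that $(f_i-f_j)^2\le h\,\mathcal E(f)$ for all $i,j$ and all $f\in\mathbb R^m$. Equivalently, $h$ is the largest commute time of the chain $(W+W^*)/2$. Put $\omega=h/\tau$ and $\nu=\omega\|A\|^2$.

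**Definition 3 (Localization).** For real $t>0$, let
$$\ell(t)=\sum_{i=1}^m\big\|[(I+tB/\tau)^{-1}]_{ii}\big\|_F^2,\qquad\Delta(t)=\nu\,\ell(t)+n(h/t)^2,$$
where $[\cdot]_{ii}$ is the diagonal block belonging to $A_i$.

None of these quantities depends on the assignment. We compare the algorithm with the gradient flow of $\frac12\|Ax-b\|^2$ through
$$D_t=M^t-J\,e^{-tA^TA/\tau}J^*.$$

**Theorem 1 (Time Change).** *Let Assumptions 1 and 2 hold.*

*(i) If the network is reversible, then for every integer $t\ge1$,*
$$\mathbb E\|D_t\|_F^2\le C\,\Delta(t).$$

*(ii) For any network, put $\Lambda=2\nu\alpha^{-1}\log(m+mt/h)$. For every integer $t$ with $t\ge\Lambda h$,*
$$\mathbb E\|D_t\|_F^2\le C\Lambda^4\Delta(t).$$

The trace of $(I+tB/\tau)^{-1}$ is a smoothed count of the modes that survive at time $t$. The quantity $\ell(t)$ is at most this trace times the largest norm of a diagonal block. It is therefore much smaller than the trace when no agent carries a large share of the slow modes. For a circulant $A$ with one row per agent, $\ell(t)$ is the square of the trace divided by $n$.

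Kahan [13] proved that if $S$ is Hermitian and $D$ is arbitrary, the eigenvalues of $S$ and $S+D$ can be paired so that their squared distances sum to at most $2\|D\|_F^2$. Thus Theorem 1 also controls the spectrum, even for directed networks. In particular,
$$\big|e^{-t/t_c}-e^{-t\sigma^2/\tau}\big|\le\sqrt2\,\|D_t\|_F. \tag{1}$$

**Corollary 1 (Convergence Time).** *Consider a sequence of reversible networks and systems with one row per agent, under Assumptions 1 and 2. Let $\mathrm{dist}_i$ be the distance from row $i$ to the span of the other rows, and let $\eta=\sum_i(\sigma/\mathrm{dist}_i)^4$. If $\nu^2\eta\to0$, then $t_c\,\sigma^2/\tau\to1$ in probability.*

*Proof.* Take $t=\lceil\tau/\sigma^2\rceil$. We have $(I+tB/\tau)^{-1}\preceq\sigma^2B^{-1}$ and $(B^{-1})_{ii}=\mathrm{dist}_i^{-2}\ge1$. Hence $\ell(t)\le\eta$ and $n(h/t)^2\le n\omega^2\sigma^4\le\omega^2\eta$. Since $\nu\ge\omega\ge2$ by Lemma 1 below, $\Delta(t)\to0$ and $\sigma\to0$. Now apply (1). ∎

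**Remark 1.** Some condition on $A$ is necessary. If $A=I$, coordinate $j$ of the error evolves by the walk killed at $j$. On the equal-neighbor cycle this gives $t_c\sim3m^2/\pi^2$, whereas $\tau\sim m^2/4$.

### B. Gaussian Equations

Put $\Omega=\omega$ for reversible networks, and $\Omega=\omega^5(\alpha^{-1}\log n)^4$ otherwise.

**Theorem 2 (Gaussian Laws).** *Let $m=n\to\infty$. Suppose that the entries of $A$, before normalization, are independent standard Gaussians, and that the networks are deterministic and satisfy Assumption 1.*

*(a) If $\Omega\ll n$, then $t_c\,\sigma^2/\tau\to1$ in probability, and for each $x>0$,*
$$\mathbb P(t_c\le x\,n^2\tau)\to\exp\Big(-\frac1{2x}-\frac1{\sqrt x}\Big).$$

*(b) Let $x^*\ne0$ be deterministic, let $b=Ax^*$, and let $x_i(0)=A_i^Tb_i$. If $\Omega^2\tau\ll t\ll n^2\tau$, then*
$$\frac{\|y(t)\|}{\|y(0)\|}=(1+o_P(1))\Big(\frac{\tau}{2\pi t}\Big)^{1/4}.$$
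*If also $\sum_i1/p_i=O(n^2)$, the same formula holds for the relative error $R(t)=\sum_i\|y_i(t)\|/\sum_i\|y_i(0)\|$ of [4].*

*(c) An equal-neighbor network of mean degree $k$, loops excluded, has $\omega\le5\sqrt{kn}$. Hence (a) holds, and the range in (b) is nonempty, for every sequence of such networks with $o(n^2)$ edges.*

The extra condition in (b) holds for equal-neighbor networks of bounded mean degree. The ratio $\omega$ is bounded for vertex-transitive graphs and for bounded-degree expanders with equal-neighbor weights. On these graphs, (b) covers the whole range $\tau\ll t\ll n^2\tau$.

### C. Diameter, Degree Distribution and Mean Degree

Consider an equal-neighbor network with $m=n$. Let $r_{ij}$ be its effective resistances, with mean $\bar r$ over distinct pairs and maximum $r_{\max}$. The commute time identity [14] gives
$$\tau=\tfrac12n(k+1)\bar r,\qquad\omega=2r_{\max}/\bar r. \tag{2}$$
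By Theorem 2, the convergence times of two networks with $o(n^2)$ edges on the same Gaussian system are asymptotically in the ratio of their values of $(k+1)\bar r$. This lets us examine the three rules of [4].

*1) Diameter.* A smaller diameter need not help, even at a fixed degree sequence. Consider trees made of $q$ paths joined at a hub, with $q$ even and $n=2q+1$. On a tree, $\bar r$ is the mean distance. If half of the paths have length 1 and half have length 3, the diameter is 6 and $\tau\sim21n/4$. Now take $j=\lfloor n^{1/4}\rfloor$ paths of length 1, one of length $j+2$, and the rest of length 2. The diameter is unbounded, yet $\tau\sim9n/2$.

*2) Degree Distribution.* The inequality $r_{ij}\ge1/d_i+1/d_j$ of [15], where $d_i$ includes the loop, gives
$$\tau\ge n\,\langle d\rangle\langle1/d\rangle .$$
Here brackets denote vertex averages. Heterogeneity therefore forces a slowdown relative to the complete graph, which has $\tau=n$.

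A random $k$-regular graph with fixed $k\ge3$ has $\bar r\to2(k-1)/(k(k-2))$ in probability (see [16]), so
$$\frac\tau n\to\frac{k^2-1}{k(k-2)}. \tag{3}$$
Degree four thus costs only a factor $15/8$ over all-to-all communication. This quantifies the good performance of sparse random regular graphs seen in [4]. They are not always best, however. Johnson and Walters [16, Theorem 1] construct graphs with $k\le3$ and $\bar r<1.2908$, and these are faster than random cubic graphs.

*3) Mean Degree.* The limit (3) decreases with $k$, but adding links can also be harmful. A star has $\tau\sim3n$. Joining $\lfloor n^{2/3}\rfloor$ of its leaves into a clique keeps $\bar r\to2$ and raises $\tau$ to $(1+o(1))n^{4/3}$.

## IV. Proof of the Time Change Theorem

We first approximate the resolvent of $M$ and then pass to its powers.

Let $\Pi=\mathrm{diag}(p)$, and define the Green matrix by $Z_{ij}=\sum_kp_kH_{kj}-H_{ij}$. We use the standard identities [17, Ch. 2]
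$$(I-W)Z=\Pi^{-1}-\mathbf1\mathbf1^T,\qquad p^TZ=0,\qquad Zp=0. \tag{4}$$
They imply
$$\mathcal E(Zf)=f^TZf. \tag{5}$$
The reversed chain $W^*$ has Green matrix $Z^T$ and the same form $\mathcal E$. It therefore has the same $\tau$ and $h$. Applying Definition 2 to each coordinate gives
$$\|y_i-J^*y\|^2\le h\,\mathcal E(y)\quad\text{for all }i,\qquad\|Qy\|^2\le h\,\mathcal E(y). \tag{6}$$

**Lemma 1 (Green Matrix).** *We have $m\le2\tau\le h$. Moreover,*
$$Z=\Gamma+u\mathbf1^T+\mathbf1v^T+c\,\mathbf1\mathbf1^T,$$
*where $u$, $v$ and all rows and columns of $\Gamma$ sum to zero, and*
$$\operatorname{tr}\Gamma=(m-1)\tau,\qquad\max\{\Gamma_{ij}^2,\Gamma_{ji}^2,u_i^2,v_i^2\}\le h\Gamma_{ii},\qquad|c|\le h.$$

*Proof.* For $f=Z(e_i-e_j)$, (5) gives $H_{ij}+H_{ji}=f_i-f_j=\mathcal E(f)$. This number is at most $h$ by Definition 2. For $i\ne j$ it is at least the mean return time $1/p_i$. Averaging over pairs gives $m\le2\tau\le h$.

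Centering the rows and columns of $Z$ produces the decomposition. Summing $H_{ij}+H_{ji}=(e_i-e_j)^T\Gamma(e_i-e_j)$ over $i,j$ gives the trace.

Column $i$ of $\Gamma$ is the centered version of $f=Z(e_i-\mathbf1/m)$, and $\mathcal E(f)=\Gamma_{ii}$. Hence $\Gamma_{ji}^2\le h\Gamma_{ii}$. The reversed chain gives $\Gamma_{ij}^2\le h\Gamma_{ii}$. In particular, all entries of $\Gamma$ have modulus at most $h$. Finally, (4) yields $u=-\Gamma p$, $v=-\Gamma^Tp$ and $c=p^T\Gamma p$, from which the remaining bounds follow. ∎

**Lemma 2 (Permutation Sums).** *Let $i\mapsto i'$ be a uniformly random permutation of $\{1,\dots,m\}$, and let $g_i$, $g_{ij}$ be fixed vectors in a Hilbert space. If $u$ and all rows and columns of $\Gamma$ sum to zero, then*
$$\mathbb E\Big\|\sum_iu_{i'}g_i\Big\|^2\le\frac{\sum_iu_i^2}{m-1}\sum_i\|g_i\|^2,$$
$$\mathbb E\Big\|\sum_{i\ne j}\Gamma_{i'j'}g_{ij}\Big\|^2\le\frac{12\sum_{i,j}\Gamma_{ij}^2+(\operatorname{tr}\Gamma)^2}{m(m-1)}\sum_{i\ne j}\|g_{ij}\|^2 .$$

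*Proof.* The covariance matrix of $(u_{i'})$ is $\frac{\sum_iu_i^2}{m-1}(I-\mathbf1\mathbf1^T/m)$. This proves the first bound.

For the second, put $S=\sum_{i,j}\Gamma_{ij}^2$. Divide the quadruples $(a,b,c,d)$ with $a\ne b$ and $c\ne d$ into seven classes according to which indices coincide. Let $\Sigma_1,\dots,\Sigma_7$ be the sums of $\Gamma_{ab}\Gamma_{cd}$ over these classes.

The two classes with two coincidences give $\sum_{a\ne b}\Gamma_{ab}^2$ and $\sum_{a\ne b}\Gamma_{ab}\Gamma_{ba}$. Because rows and columns sum to zero, each of the four classes with one coincidence gives $\sum_a\Gamma_{aa}^2$ minus one of those two sums. These six sums have modulus at most $S$. All seven add up to $(\operatorname{tr}\Gamma)^2$, so $\sum_q|\Sigma_q|\le12S+(\operatorname{tr}\Gamma)^2$.

Consider the symmetric matrix $\mathbb E[\Gamma_{i'j'}\Gamma_{k'l'}]$, indexed by ordered pairs of distinct indices. Each of its absolute row sums equals $\sum_q|\Sigma_q|/(m(m-1))$. This bounds its operator norm and proves the claim. ∎

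Fix $s>0$, and put
$$\varepsilon=s\tau,\qquad K=(B+\varepsilon I)^{-1},\qquad\ell=\ell(1/s).$$
Let $Z\circ B$ be the matrix with blocks $Z_{ij}A_iA_j^T$. This matrix couples the network to the equations. The next lemma compares it with $\tau I$ on the slow modes.

**Lemma 3 (Averaging).** *The matrix $\Xi=sK^{1/2}(Z\circ B-\tau I)K^{1/2}$ satisfies $\mathbb E\|\Xi\|_F^2\le C\Delta(1/s)$.*

*Proof.* Let $K_i$ be the $i$th block column of $K^{1/2}$, and let $K_{\rm d}$ be the block diagonal part of $K$. Then
$$\|K_{\rm d}\|_F^2=\ell/\varepsilon^2,\qquad\varepsilon\operatorname{tr}K\le\sqrt{n\ell}. \tag{7}$$
Set $g_{ij}=K_iA_iA_j^TK_j^T$ and $g_i=\sum_jg_{ij}$. Since $B_{ii}=I$ and $BKB\preceq B$,
$$\sum_i\|g_{ii}\|_F^2=\ell/\varepsilon^2,\qquad\|K\|_F^2=\Big\|\sum_ig_{ii}\Big\|_F^2\le m\ell/\varepsilon^2,$$
$$\sum_{i,j}\|g_{ij}\|_F^2=\operatorname{tr}(K_{\rm d}BK_{\rm d}B)\le\operatorname{tr}(K_{\rm d}B^2K_{\rm d})\le\|B\|\,\ell/\varepsilon^2,$$
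$$\sum_i\|g_i\|_F^2=\sum_i\operatorname{tr}\big(K_{ii}(BKB)_{ii}\big)\le\operatorname{tr}K.$$

In this proof, index $\Gamma,u,v$ by the fixed vertices of the network, and let $i'$ be the random vertex that holds block $i$. By Lemma 1,
$$\frac\Xi s=\sum_i\Big(\Gamma_{i'i'}-\frac{\operatorname{tr}\Gamma}m\Big)g_{ii}-\frac\tau mK+\sum_{i\ne j}\Gamma_{i'j'}g_{ij}+\sum_iu_{i'}g_i+\sum_iv_{i'}g_i^T+cBK.$$
The same lemma shows that $\sum_i\Gamma_{ii}^2$, $\sum_iu_i^2$ and $\sum_iv_i^2$ are at most $(m-1)h\tau$, and that $\sum_{i,j}\Gamma_{ij}^2\le m(m-1)h\tau$.

Multiply the six terms by $s$. By Lemma 2, their mean squared norms are at most
$$\omega\ell,\qquad\ell/m,\qquad13\nu\ell,\qquad sh\sqrt{n\ell},\qquad sh\sqrt{n\ell},\qquad n(sh)^2,$$
respectively. Each is at most $C(\nu\ell+n(sh)^2)$. ∎

**Theorem 3 (Resolvent Bound).** *Under Assumptions 1 and 2, the operators*
$$X=s\big((1+s)I-M\big)^{-1}P,\qquad Y=(I+A^TA/\varepsilon)^{-1}$$
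*satisfy $\mathbb E\|X-JYJ^*\|_F^2\le C\Delta(1/s)$.*

*Proof.* Note that $\|X\|\le1$, since $\|M\|\le1$.

*Step 1: a corrector.* For $\mu=\mathrm{col}\{\mu_j\}\in\mathbb R^n$, define $z_i=\sum_jZ_{ij}A_j^T\mu_j$. By (4) and (5),
$$J^*z=0,\qquad\mathcal E(z)=\mu^T(Z\circ B)\mu,\qquad((I-W)z)_i=A_i^T\mu_i/p_i-A^T\mu. \tag{8}$$
The second identity shows that $B+sZ\circ B$ has positive definite symmetric part, so it is invertible. Put
$$\Psi=I-A^T(B+sZ\circ B)^{-1}A.$$
Given $x\in\mathbb R^n$, choose $\mu=s(B+sZ\circ B)^{-1}Ax$. Then
$$A^T\mu=s(x-\Psi x),\qquad A\Psi x=(Z\circ B)\mu. \tag{9}$$

The second equation in (9) says that $A_i\Psi x=A_iz_i$ for every $i$. Thus $\phi=J\Psi x-z$ lies in the range of $P$. Since $P_iA_i^T=0$, (8) and (9) give
$$(I-M)\phi=P(I-W)\phi=PJA^T\mu=sPJ(x-\Psi x).$$
Adding $s\phi=sP(J\Psi x-z)$ yields $\phi=X(Jx-z)$, or
$$XJx-J\Psi x=(X-I)z.$$

Equations (8) and (9) also give $0\le\mathcal E(z)=s(x-\Psi x)^T\Psi x$. Hence $\|\Psi\|\le1$, and (6) gives $\|z\|^2\le sh\,x^T\Psi x$. Sum over an orthonormal basis of vectors $x$. Using $\operatorname{tr}Y=\varepsilon\operatorname{tr}K$ and (7), we obtain
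$$\|XJ-J\Psi\|_F^2\le4sh\operatorname{tr}\Psi\le4sh\sqrt n\,\big(\sqrt\ell+\|\Psi-Y\|_F\big). \tag{10}$$

*Step 2: replacing $\Psi$ by $Y$.* With the contraction $U=K^{1/2}A$,
$$\Psi=I-U^T(I+\Xi)^{-1}U,\qquad Y=I-U^TU.$$
Form $\Xi_0$ from $\Xi$ by replacing every singular value above $1/2$ by zero. Then $\operatorname{rank}(\Xi-\Xi_0)\le4\|\Xi\|_F^2$.

Let $\Psi_0=I-U^T(I+\Xi_0)^{-1}U$. The matrix $\Psi_0-Y=U^T(I+\Xi_0)^{-1}\Xi_0U$ has operator norm at most 1 and Hilbert–Schmidt norm at most $2\|\Xi\|_F$. The matrix $\Psi-\Psi_0$ has operator norm at most 3 and rank at most $4\|\Xi\|_F^2$. Therefore $\|\Psi-Y\|_F\le8\|\Xi\|_F$. Lemma 3 and (10) now give
$$\mathbb E\|XJ-JY\|_F^2\le C\Delta(1/s). \tag{11}$$
Since $M^*=PW^*P$, the reversed chain gives the same bound for $J^*X-YJ^*$.

*Step 3: the disagreement part.* Let $g=XQf$. Take the inner product of $((1+s)I-M)g=sPQf$ with $g$, and use (6):
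$$\mathcal E(g)\le s\langle f,Qg\rangle\le s\|f\|\sqrt{h\,\mathcal E(g)}.$$
By (6) again, $\|(Qg)_i\|\le sh\|f\|$. The map $f\mapsto(QXQf)_i$ therefore has norm at most $sh$ and rank at most $n$. Averaging over $i$ with weights $p_i$ gives $\|QXQ\|_F^2\le n(sh)^2$.

The theorem follows from the identity
$$X-JYJ^*=(XJ-JY)J^*+J(J^*X-YJ^*)Q+QXQ.\qquad∎$$

**Proof of Theorem 1(i).** Take $s=1/t$. Both $X$ and $JYJ^*$ are self-adjoint with spectrum in $[0,1]$. The function $\varphi(x)=e^{1-1/x}$, with $\varphi(0)=0$, is 2-Lipschitz on this interval. Expanding in the two eigenbases gives
$$\|\varphi(X)-\varphi(JYJ^*)\|_F\le2\|X-JYJ^*\|_F .$$
Here $\varphi(X)=e^{-t(I-M)}P$ and $\varphi(JYJ^*)=Je^{-tA^TA/\tau}J^*$. By Theorem 3, it remains to compare $M^t$ with $e^{-t(I-M)}P$.

The difference $|\lambda^t-e^{-t(1-\lambda)}|$ is at most $1/t$ on $[0,1]$, and at most $|\lambda|^t+1/t$ on $[-1,0)$. On the range of $P$, the operator $M$ is a compression of $W\otimes I$. Eigenvalue interlacing gives
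$$\|M^t-e^{-t(I-M)}P\|_F^2\le\frac{2mn}{t^2}+2n\sum_{\lambda<0}\lambda^{2t}, \tag{12}$$
where $\lambda$ now ranges over the eigenvalues of the $m\times m$ matrix $W$.

These eigenvalues are at least $-1+2/m$. By (4), they satisfy $\sum_{\lambda\ne1}(1-\lambda)^{-1}=\operatorname{tr}(Z\Pi)\le h$. Let $r\in\{t,t+1\}$ be odd. Since $\operatorname{tr}W^r\ge0$ and $e^{-x}\le x^{-2}$ for $x>0$,
$$\sum_{\lambda<0}|\lambda|^r\le1+\sum_{0<\lambda<1}e^{-t(1-\lambda)}\le1+(h/t)^2 .$$
Consequently,
$$\sum_{\lambda<0}\lambda^{2t}\le(1-2/m)^{t-1}\big(1+(h/t)^2\big)\le(m/t)^2+(h/t)^2.$$
As $m\le h$, the right side of (12) is at most $Cn(h/t)^2$. ∎

**Proof of Theorem 1(ii).** Take $s=\Lambda/t$, so that $sh\le1$. Put
$$T=e^{-A^TA/\tau},\quad\hat T=JTJ^*,\quad\hat Y=sJ\big((1+s)I-T\big)^{-1}J^*,\quad\delta=\|X-\hat Y\|_F.$$
For $x>0$ we have $0\le\frac{s}{s+1-e^{-x}}-\frac s{s+x}\le s$. Hence $\|\hat Y-JYJ^*\|_F^2\le ns^2$. Also, $(I+tB/(\Lambda\tau))^{-1}\preceq\Lambda(I+tB/\tau)^{-1}$. Theorem 3 therefore gives
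$$\mathbb E\delta^2\le C\Delta(t/\Lambda)\le C\Lambda^2\Delta(t). \tag{13}$$
Let $\chi$ be the spectral projection of $\hat Y$ for $[1/2,1]$.

*Slow modes.* From $XM=(1+s)X-sP$ and $\hat T\hat Y=(1+s)\hat Y-sJJ^*$, we get
$$X(M-\hat T)\hat Y=sP(X-\hat Y)JJ^*.$$
For $1\le k\le t$, telescoping gives
$$XD_k\hat Y=\sum_{j=0}^{k-1}M^{k-1-j}X(M-\hat T)\hat Y\hat T^j .$$
Thus $\|XD_k\hat Y\|_F\le\Lambda\delta$, and so $\|\hat YD_k\hat Y\|_F\le(\Lambda+2)\delta$.

The commutator $[D_k,\hat Y]=[M^k,\hat Y-X]$ has Hilbert–Schmidt norm at most $2\delta$. Hence $\hat Y^2D_k$ and $D_k\hat Y^2$ have Hilbert–Schmidt norm at most $(\Lambda+4)\delta$. It follows that
$$\|\chi D_k\|_F,\ \|D_k\chi\|_F\le4(\Lambda+4)\delta. \tag{14}$$

*Fast modes.* Let $y$ lie in the range of $P$. The function $j\mapsto A_iy_j$ vanishes at $j=i$. Apply (6) to it and sum over $i$ to obtain
$$\|AJ^*y\|^2\le h\|A\|^2\mathcal E(y).$$
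The range of $JJ^*-\chi$ corresponds to eigenvalues of $A^TA$ greater than $s\tau$. Therefore
$$\|(I-\chi)y\|^2\le\|Qy\|^2+\frac{\|AJ^*y\|^2}{s\tau}\le\frac{2\nu}s\,\mathcal E(y).$$

Write $W=\alpha I+(1-\alpha)W_0$. The matrix $W_0$ is stochastic and preserves $p$, so it is a contraction. Expanding the square gives $\|Wy\|^2\le\|y\|^2-2\alpha\mathcal E(y)$. With $\theta=\alpha s/\nu\le1/2$, we conclude that
$$\|My\|^2\le(1-\theta)\|y\|^2+\theta\|\chi y\|^2 .$$

Apply this to the columns of $M^k(I-\chi)$ for $1\le k<t$. We have $\|M\|_F^2\le mn$ and $\chi M^k(I-\chi)=\chi D_k(I-\chi)$. By (14),
$$\|M^t(I-\chi)\|_F^2\le2mn\,e^{-\theta t}+16(\Lambda+4)^2\delta^2 .$$
Also, $\|\hat T^t(I-\chi)\|_F^2\le ne^{-2\Lambda}$. Since $\Lambda\ge\theta t=2\log(m+mt/h)$, both exponential terms are at most $2n(h/t)^2$. Together with (14), this yields
$$\|D_t\|_F^2\le C\Lambda^2\delta^2+Cn(h/t)^2.$$
Now use (13). ∎

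## V. Proof of the Gaussian Laws

Let $A_0$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Put
$$B_0=A_0A_0^T,\qquad K_0=(B_0+\varepsilon I)^{-1},\qquad d=\varepsilon\operatorname{tr}K_0,\qquad N=n\sqrt\varepsilon .$$
We need the Marchenko–Pastur law near zero in the following form. Its proof is the usual integration by parts method [18].

**Lemma 4 (Small Singular Values).** *For all $\varepsilon>0$, $\mathbb Ed^2\le2N^2+1$. If $n^{-2}\ll\varepsilon\ll1$, then $d/N\to1$ in probability.*

*Proof.* We have $n-d=\sum_{i,j}(A_0)_{ij}(K_0A_0)_{ij}$. For an affine function $f$, Gaussian integration by parts gives
$$n\varepsilon\,\mathbb E[(n-d)f(d)]=\mathbb E\big[\big(d^2-\varepsilon\operatorname{tr}(K_0^2B_0)\big)f(d)-2\varepsilon^2\operatorname{tr}(K_0^3B_0)f'(d)\big].$$
Both $\varepsilon\operatorname{tr}(K_0^2B_0)$ and $\varepsilon^2\operatorname{tr}(K_0^3B_0)$ lie in $[0,d]$.

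Taking $f=1$ gives $\mathbb Ed^2\le N^2+\mathbb Ed$, which implies the first claim. For $N\ge1$, taking $f(d)=d-N$ gives
$$\mathbb E[(d-N)^2(d+N)]\le(n\varepsilon+1)\,\mathbb E[d\,|d-N|]+2\,\mathbb Ed\le C(n\varepsilon+1)N^2 .$$
Hence $\mathbb E(d/N-1)^2\le C(\sqrt\varepsilon+1/N)$. ∎

**Proof of Theorem 2.** Let $A$ be the row normalization of $A_0$. The row norms of $A_0$ are uniformly $1+o_P(1)$. Normalization therefore changes every singular value, and every diagonal entry of $K_0$, by a factor $1+o_P(1)$, uniformly in $\varepsilon$. Also, $\|A\|=O_P(1)$.

If $x$ is uniform on the unit sphere and $S$ is symmetric, then
$$\mathbb E\,x^TSx=\frac{\operatorname{tr}S}n,\qquad\mathbb E(x^TSx)^2=\frac{(\operatorname{tr}S)^2+2\operatorname{tr}S^2}{n(n+2)}. \tag{15}$$
The law of $K_0$ is orthogonally invariant. Thus $\mathbb E\sum_i(\varepsilon K_0)_{ii}^2\le3\,\mathbb Ed^2/n$. With $\varepsilon=\tau/t$, Lemma 4 gives $\ell(t)=O_P(n\varepsilon+1/n)$.

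The rows of $A$ are exchangeable, so Theorem 1 applies conditionally on their unordered set. At the times used below, $\Omega\varepsilon\to0$ and $t\le n^2h$. Hence $\Lambda=O_P(\omega\alpha^{-1}\log n)$. In the nonreversible case, it follows that $t\ge\Lambda h$ with probability tending to one. In both cases, Markov's inequality yields
$$\|D_t\|_F^2=O_P\big(\Omega(n\varepsilon+1/n)\big). \tag{16}$$

*(a)* Take $t=\lceil n^2\tau\rceil$. Then (16) is $o_P(1)$. Edelman's theorem [19] states that $n^2\sigma_{\min}(A_0)^2$ converges in law to a variable $\xi$ with $\mathbb P(\xi\ge x)=e^{-x/2-\sqrt x}$. The same holds for $n^2\sigma^2$. By (1) and tightness,
$$n^2\tau/t_c=n^2\sigma^2+o_P(1).$$
Since $\xi>0$ almost surely, both assertions follow.

*(b)* Let $\lambda_j$ be the eigenvalues of $A^TA/\varepsilon$. Applying Lemma 4 at $c\varepsilon$ gives, for each fixed $c>0$,
$$\frac1N\sum_j\frac1{c+\lambda_j}\to\frac1{\sqrt c}=\int_0^\infty\frac{dx}{\pi\sqrt x\,(c+x)}$$
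in probability.

The closed span of the functions $(1+x)/(c+x)$ in $C[0,\infty]$ contains the constants, separates points, and is an algebra by partial fractions. By the Stone–Weierstrass theorem, it contains $(1+x)e^{-2x}$. The case $c=1$ bounds the errors in such an approximation. Hence, in probability,
$$\frac1N\operatorname{tr}e^{-2A^TA/\varepsilon}\to\int_0^\infty\frac{e^{-2x}}{\pi\sqrt x}\,dx=\frac1{\sqrt{2\pi}}. \tag{17}$$

By rotation invariance and scaling, we may take $x^*$ uniform on the unit sphere and independent of $A$. Then $y(0)=-PJx^*$, and $\|y_i(0)\|=1+o_P(1)$ uniformly in $i$. With $\bar y=-e^{-A^TA/\varepsilon}x^*$,
$$y(t)=J\bar y-D_tJx^*.$$
Since $N\to\infty$, (15), (17) and Chebyshev's inequality give
$$\|\bar y\|^2=(1+o_P(1))\sqrt{\varepsilon/2\pi}.$$
By (15) and (16), $\|D_tJx^*\|^2=O_P(\Omega\varepsilon)=o_P(\sqrt\varepsilon)$. This proves the first assertion. The assertion for $R(t)$ follows from
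$$\frac1n\sum_i\|y_i(t)-\bar y\|\le\Big(\frac1{n^2}\sum_i\frac1{p_i}\Big)^{1/2}\|y(t)-J\bar y\|.$$

*(c)* Let $L$ be the graph Laplacian and $L^+$ its pseudoinverse. Then $\bar r=2\operatorname{tr}L^+/(n-1)$. Let $f$ be the potential of a unit current between two vertices at resistance $r=r_{\max}$, normalized so that $\sum_if_i=0$. Then $f^TLf=r$, and $f$ changes by at most 1 across each edge.

At one of the two vertices, $|f|\ge r/2$. Following a simple path from it to the other gives
$$\sum_if_i^2\ge\sum_{j\ge0}(r/2-j)_+^2\ge r^3/24 .$$
Thus $\operatorname{tr}L^+\ge r^2/24$. The Cauchy–Schwarz inequality also gives $\operatorname{tr}L^+\ge(n-1)^2/(kn)$. By (2) and the geometric mean of these two bounds,
$$\omega=\frac{(n-1)r}{\operatorname{tr}L^+}\le\sqrt{24kn}.\qquad∎$$

## VI. Conclusions

When the equations are assigned at random and the bound of Theorem 1 is small, the network acts on the algorithm only by rescaling time by $\tau$. For Gaussian systems on equal-neighbor networks with $o(n^2)$ edges, the convergence time is asymptotic to $\tau/\sigma^2$. Diameter, degree distribution and mean degree then matter only through $(k+1)\bar r$.

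This gives a design criterion that does not require knowledge of the equations. For symmetric weights, $\tau=\frac m{m-1}\operatorname{tr}(I-W)^+$, a multiple of the convex objective studied in [2].

Our estimates do not describe the initial transient, adversarial assignments or time-varying networks. They also leave open directed networks with large $\omega$, such as the directed cycle.
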